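# Medals for Creativity: Optimal Rewards under Performance Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contest model of Qiu, Yu and Xu (2026), privately informed agents raise a noisy score through creative effort, which the principal values, or AI-assisted mechanistic effort, which she does not. They leave the profit-maximizing reward structure open. We determine its form in large contests, for a principal who maximizes total creative value net of prize money. We assume a smooth technology and analytic noise with unbounded likelihood ratios, such as normal, lognormal or gamma noise. Among nonnegative monotone score-based rewards, every optimum is a *medal system*: a step function with finitely many steps below any given score. This holds at every level of AI capability and however small the noise is, even when the noiseless optimum uses a continuum of prizes. Optimal rank-order prize vectors converge to such systems along subsequences. With normal noise of variance $\sigma^2\le1$, there are $O(\sigma^{-2})$ tiers outside any fixed top fraction of entrants. In regular analytic environments this order is exact as $\sigma\to0$, and both the cost of noise and the resources wasted on manipulation are exponentially small in $\sigma^{-2}$.

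***Keywords:*** contests, performance manipulation, prize design, limited liability, artificial intelligence

## 1 Introduction

Generative AI has made a good score cheap. A job candidate or an entrant in a machine learning competition can climb a leaderboard through routine, automated work, without supplying the ideas that the organizer wants. Qiu, Yu and Xu (2026), henceforth QYX, model this with two kinds of effort. *Creative effort* is complementary to private ability, while *mechanistic effort* is independent of ability and is enhanced by AI. A player engages in *performance manipulation* when a contest raises only his mechanistic effort.

QYX argue that steeper prizes restrain manipulation. Their comparison does not charge the principal for the prize money, and they leave the profit-maximizing reward structure as an open problem. This paper asks: what should the prize list look like when the principal has to pay for it?

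The difficulty is that private types and noisy scores appear together. Noise prevents the principal from changing the reward for one performance level without changing it for all others. Rewards cannot be negative, so she cannot simply undo the noise. Players' objectives need not be concave, and the low types, who share one technology, can all jump to a new action at once.

Our main result is that the optimal reward is coarse. We let the principal maximize total creative value minus payments over nonnegative, nondecreasing functions of the score. Suppose the technology is smooth and the noise is analytic with unbounded likelihood ratios (Assumptions 1 and 2). Then every optimum pays nothing below a first threshold and is constant between isolated thresholds (Theorem 1). The result needs no first-order approach and no hazard-rate condition on types. The same medal systems arise as limits of optimal rank-order contests as the number of players grows (Theorem 2).

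The reason is that a finely graded prize scale can hide an entry fee. The principal would like to take a dollar from everyone, but she cannot charge the losers. If the scale has infinitely many grades in a bounded range, she can raise some increments and lower others so that the *expected* reward falls by nearly the same amount at every performance level. Incentives barely change, and she keeps the money. An optimal scale must be too coarse to permit this.

We then count the tiers under normal noise with variance $\sigma^2\le 1$. Outside any fixed top fraction of entrants there are $O(\sigma^{-2})$ of them (Theorem 3). In *regular* environments, where the noiseless optimum leaves low types alone and analytically separates high types, this order is exact as $\sigma\to0$ (Theorem 4). The number of medals is then of the order of the precision of the evaluation. In these environments we also give a formula for optimal profit, up to an exponentially small error.

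### 1.1 Literature Review

Prize design is well understood when only one of our two frictions is present. Moldovanu and Sela (2001) study private types without noise. In large contests of that kind, Olszewski and Siegel (2020) find that convex costs call for many prizes of different values. Elkind, Ghosh and Goldberg (2021) obtain few prize levels from threshold objectives. With noise and identical risk-neutral players, as in Lazear and Rosen (1981), equal prizes for some number of top ranks are optimal (Drugov and Ryvkin, 2020; see also Drugov, Ryvkin and Zhang, 2024).

The closest recent work is Valvassori Bolgè (2026). It obtains rules with at most two steps when the effort distribution is exogenous or agents are identical, and at most $n+1$ steps with $n$ types and no noise. For noise with endogenous effort, it notes that the general problem is intractable and treats identical agents. We have noise, endogenous effort and a continuum of types together.

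In contract theory, Melumad and Reichelstein (1989) and Caillaud, Guesnerie and Rey (1992) show that noise can often be undone, exactly or approximately, when transfers are unrestricted. Lemma 4 uses their deconvolution idea under our sign and monotonicity constraints. With limited liability, Oyer (2000) derives a single bonus for a known type, and Gottlieb and Moreira (2022) derive a single contract under a separability condition. Coarse evaluation has also been explained by status concerns (Dubey and Geanakoplos, 2010) and monitoring costs (Li and Yang, 2020), neither of which is present here. The approximation of contracts by large tournaments goes back to Green and Stokey (1983).

Technically, the idea that analyticity forces an optimal measure to be discrete is familiar from information theory (Smith, 1971) and rational inattention (Jung et al., 2019). Dytso et al. (2020) prove a quadratic bound on the number of atoms in Smith's problem. Those arguments use the optimality conditions of a concave program. Our objective need not be concave or continuous, so we construct an improvement directly. Our lower bound adapts the low-rank argument that Ma, Wu and Yang (2024) use for Gaussian mixtures.

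## 2 Model

We use the model of QYX, with stronger regularity conditions and an explicit objective for the principal. None of their results is needed.

There are $N$ players with independent private types. Each type is drawn from a distribution $F$ with support $\Theta=[\underline\theta,\bar\theta]$ and density $f\le\bar f$. Creative effort $a\ge0$ and mechanistic effort $b\ge0$ cost $c(a+b)$ and produce mean performance
$$\mu=\nu(a,\theta)+\xi(b;\gamma).$$
AI capability $\gamma$ is arbitrary and fixed, so we suppress it. A player receives his prize, plus the baseline gain $\mu$, minus his cost. The principal receives $v(a,\theta)$ from each player and pays the prizes.

**Assumption 1 (Technology).**

- $\nu$ is $C^2$, with $\nu(0,\theta)=0$, $\nu_a>0$, $\nu_{aa}\le0$ and $\nu_{a\theta}>0$.
- $\xi$ is continuous and unbounded, with $\xi(0)=0$. On $(0,\infty)$ it is $C^2$, with $\xi'>0>\xi''$.
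- $c$ is $C^2$, with $c(0)=0$, $c''>0$, $c'(\infty)=\infty$ and $0\le c'(0)<\xi'(0)\le\infty$.
- $v$ is $C^1$, with $v(0,\theta)=0$ and $0\le v_a\le\bar v$.

Let $C(\mu,\theta)$ be the least cost of producing $\mu$, and let $V(\mu,\theta)$ be the value of the creative effort used to do so. Define net cost, surplus and marginal information rent by
$$K=C-\mu,\qquad Z=V-K,\qquad r=-K_\theta .$$

**Lemma 1.** *Under Assumption 1:*

*(a) For $\mu>0$, $K$ is $C^1$ and strictly convex in $\mu$, with a minimizer $\mu^\dagger(\theta)>0$. The functions $r$ and $V$ are continuous, nonnegative and nondecreasing in $\mu$. Also $V$ is locally Lipschitz in $\mu$, uniformly in $\theta$.*

*(b) $V-K/2$ is bounded above. There is $M$ such that $K_\mu\ge1$ for $\mu\ge M$, and $Z(\mu',\theta)\le Z(\mu,\theta)$ whenever $\mu'\ge\max\{\mu,M\}$.*

*(c) For every $M'$ there is $L$ such that, whenever $\mu^\dagger(\theta)\le\mu\le\mu'\le M'$,*
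$$V(\mu',\theta)-V(\mu,\theta)\le L\,[r(\mu',\theta)-r(\mu,\theta)].$$

The proof is in Appendix A. Part (c) holds because the effort that the principal values is also the effort that ability makes more productive.

Without prizes, type $\theta$ chooses $\mu^\dagger(\theta)$ and earns $U^\dagger(\theta)=-K(\mu^\dagger(\theta),\theta)\ge0$. Under a monotone reward he never chooses less, so we restrict attention to $\mu\ge\underline\mu:=\mu^\dagger(\underline\theta)$. As in QYX, a type *manipulates* if his mechanistic effort exceeds its baseline level and his creative effort does not.

**Scores.** Given the efforts, scores are independent. Each has a positive, jointly continuous density $h_\mu(s)$ on $S=(0,\infty)$ or $S=\mathbb R$. Let $T_s(\mu)$ be the probability of scoring at least $s$. Let $X$ be the Banach space of $C^1$ functions on $[\underline\mu,\infty)$ with finite norm $\|D\|=\sup|D|+\sup|D'|$.

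**Assumption 2 (Analytic noise).** The map $s\mapsto T_s$ is real-analytic from $S$ into $X$, and $T_s'(\mu)>0$. For $\mu<\mu'$, the ratio $h_\mu(s)/h_{\mu'}(s)$ tends to $0$ as $s\to\infty$.

Additive normal noise satisfies this assumption, as does multiplicative lognormal, gamma or Weibull noise. In each case $T_s(\mu)$ is $Q(\mu-s)$ or $Q(\log\mu-\log s)$, where $Q$ is bounded and holomorphic on a strip around the real axis. Cauchy's estimates then give analyticity in $X$.

**Contest awards and payoffs.** For a reward function $w$, write $g_w(\mu)=\int w\,h_\mu$. A *scheme* is a nondecreasing, right-continuous $w:S\to[0,\infty)$ such that $g_w$ is finite and $g_w-K(\cdot,\theta)$ has a maximizer for every $\theta<\bar\theta$. An *outcome* $(w,\mu)$ is a scheme together with a nondecreasing selection $\mu(\cdot)$ of these best responses. Its profit per player is
$$\Pi(w,\mu)=\int\big[V(\mu(\theta),\theta)-g_w(\mu(\theta))\big]\,dF(\theta).$$
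The least best response $\mu_w$ is the selection that the principal prefers (Appendix A.2). Put $\Pi(w)=\Pi(w,\mu_w)$ and $\Pi^*=\sup_w\Pi(w)$. Let $G_w$ be the population distribution of scores under $\mu_w$.

**Solution concept.** A *contest* awards prizes $R_1\ge\dots\ge R_N\ge0$ by rank. Like QYX, we consider symmetric monotone Bayesian Nash equilibria. If $G$ is the equilibrium score distribution, a player who scores $s$ expects
$$w_N(s)=\sum_{k=1}^N R_k\binom{N-1}{k-1}(1-G(s))^{k-1}G(s)^{N-k}.\tag{1}$$
This is a scheme, so every such equilibrium is an outcome. Let $\Pi_N$ be the supremum of profit per player over prize vectors and equilibria. Then $\Pi_N\le\Pi^*$.

## 3 Optimal Rewards

### 3.1 Medal Systems

**Definition 1.** A *medal system* is a scheme of the form $w(s)=\sum_j\omega_j\mathbf 1[s\ge s_j]$, with $\omega_j>0$. Its thresholds $s_1<s_2<\cdots$ lie in $S$ and are either finite in number (possibly zero) or tend to $+\infty$.

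**Theorem 1.** *Under Assumptions 1 and 2, an optimal scheme exists, and every optimal scheme is a medal system.*

The proof, in Appendix B, rests on the following lemma.

**Lemma 2 (Hidden entry fee).** *Under Assumptions 1 and 2, there is $\delta\in(0,1)$, independent of the noise, with the following property. Let $w$ be a scheme with $\Pi(w)\ge0$. Let $\psi$ be a bounded Borel function such that $D=g_\psi$ satisfies:*

- *$|D-1|\le\delta$ on $[\underline\mu,\infty)$;*
- *$D$ is nondecreasing on $[\underline\mu,M]$;*
- *$D(\mu)+\delta\mu$ is nondecreasing on $[M,\infty)$.*

*If $\tilde w=(1-\varepsilon\delta)w-\varepsilon\psi$ is nonnegative, nondecreasing and right-continuous for some $\varepsilon\in(0,1)$, then $\tilde w$ is a scheme and $\Pi(\tilde w)>\Pi(w)$.*

The change collects about $\varepsilon$ from every type. Some players may respond with large jumps, so we do not track individual actions. Instead, Lemma 1(c) bounds the total loss of creative value by the change in the spread of utilities across types, which is only $O(\varepsilon\delta)$. Analytic continuation supplies a suitable $\psi$ whenever the points of increase of $w$ accumulate.

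If scores are capped, so that rewards must be constant above some score, the same proof applies and gives finitely many medals in total.

### 3.2 Rank-Order Contests

**Theorem 2.** *Under Assumptions 1 and 2:*

1. *$\Pi_N\to\Pi^*$ as $N\to\infty$.*
2. *Let $R^N$ be prize vectors with equilibria whose profits per player tend to $\Pi^*$. Every subsequence has a further subsequence along which, for some optimal medal system $w$,*
$$R^N_{\lceil pN\rceil}\longrightarrow W(p):=w\big(G_w^{-1}(1-p)\big)$$
*at every continuity point $p\in(0,1)$ of $W$. The limit $W$ vanishes near $p=1$ and takes finitely many values on $[\varepsilon,1)$ for every $\varepsilon>0$.*

No bound is imposed on individual prizes. The theorem therefore allows a first prize that grows in proportion to $N$. On its own, such a prize is of no use in the limit.

**Corollary 1.** *Under Assumptions 1 and 2, any sequence of contests with $o(N)$ positive prizes, of whatever size, has limit superior of profit per player at most $\Pi(0)$, the profit from offering no prizes.*

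## 4 The Number of Medals

In this section scores are normal with mean $\mu$ and variance $\sigma^2\le1$. Let $n_\varepsilon(w)$ be the number of thresholds with $G_w(s_j)\le1-\varepsilon$. It counts the tiers reached by at least a fraction $\varepsilon$ of players. Proofs are in Appendix C.

**Theorem 3.** *Under Assumption 1 and normal noise, for every $\varepsilon>0$ there is $\Lambda_\varepsilon$ such that every optimal scheme satisfies $n_\varepsilon(w)\le\Lambda_\varepsilon\sigma^{-2}$, for all $\sigma\le1$.*

### 4.1 The Noiseless Baseline

Suppose $f$ is continuous and positive. Following Myerson (1981), define the virtual surplus
$$J(\mu,\theta)=Z(\mu,\theta)-\frac{1-F(\theta)}{f(\theta)}\,r(\mu,\theta).$$
Consider a type who strictly prefers not to create in the baseline. As his performance rises, he first adds only mechanistic effort, and $J$ falls. It can rise again only after he starts to create. The principal therefore either leaves him alone or pushes him a discrete distance. This motivates the jump in the next definition.

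**Definition 2.** The environment is *regular* if $f$ is continuous and positive, and there are a cutoff $\theta_0\in(\underline\theta,\bar\theta)$ and maximizers $\mu^\circ(\theta)$ of $J(\cdot,\theta)$ on $[\mu^\dagger(\theta),\infty)$ such that:

- **(R1)** $\mu^\circ=\mu^\dagger$ on $[\underline\theta,\theta_0)$, and $\mu^\circ>\mu^\dagger$ on $[\theta_0,\bar\theta]$.
- **(R2)** On $[\theta_0,\bar\theta]$, $\mu^\circ$ is real-analytic with positive derivative. Near this part of its graph, $K$ is real-analytic with $K_{\mu\theta}<0$. At endpoints, analyticity means that an analytic extension exists.
- **(R3)** For some $\kappa>0$ and some nondegenerate interval $\Theta_1\subset(\theta_0,\bar\theta)$,
$$J(\mu^\circ(\theta),\theta)-J(\mu,\theta)\ge\kappa\min\{(\mu-\mu^\circ(\theta))^2,1\}\quad\text{for all }\theta\in\Theta_1,\ \mu\ge\mu^\dagger(\theta).$$

Appendix D verifies regularity for an instance of one of the functional forms in QYX. In a regular environment, a principal who observed $\mu$ exactly would pay a continuum of different rewards and earn
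$$\Pi^\circ=\int J(\mu^\circ(\theta),\theta)\,dF(\theta)-U^\dagger(\underline\theta).$$

### 4.2 Precision and Performance Manipulation

**Theorem 4.** *Suppose Assumption 1 holds, the environment is regular, and the noise is normal. There are $\kappa,\sigma_0,\varepsilon_0>0$ such that, for $\sigma\le\sigma_0$ and every optimal scheme $w$:*

1. *$0\le\Pi^\circ-\Pi^*\le e^{-\kappa/\sigma^2}$.*
2. *The resources wasted on manipulation satisfy*
$$\int_{\{\theta\text{ manipulates}\}}\big[K(\mu_w(\theta),\theta)-K(\mu^\dagger(\theta),\theta)\big]\,dF\le e^{-\kappa/\sigma^2}.$$
3. *For $0<\varepsilon\le\varepsilon_0$, we have $\kappa\sigma^{-2}\le n_\varepsilon(w)\le\Lambda_\varepsilon\sigma^{-2}$.*

The jump at $\theta_0$ leaves a range of performance levels that nobody is meant to choose. The principal can begin paying inside that range, so that exponentially little money leaks to the low types. An optimal scheme must do at least as well, so it must reproduce the noiseless incentives with exponential accuracy. A staircase can do that only with order $\sigma^{-2}$ steps.

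### 4.3 Implications for Contest Design

These results qualify the advice to skew prizes toward the top. For an organizer who values creative effort across a large field, prizes help only if a positive fraction of entrants receives them. Those entrants should be paid in tiers. In regular environments the scale should become finer as the test improves: if $\sigma^2$ is inversely proportional to the size of the test set, the number of tiers grows linearly with that size.

The first three theorems also apply to classical effort maximization. Take $K=c(\mu)/\theta$ and $V=\mu$ on $\mu\ge0$, with $\underline\theta>0$, $c'(0)>0$, $c''>0$, $c'(\infty)=\infty$ and normal noise. Then Lemma 1 holds with $\mu^\dagger=0$, and the proofs of Theorems 1–3 are unchanged.

## 5 Conclusion

With private ability and analytic noise, the profit-maximizing reward in a large contest is a medal system. Under small normal noise and regularity, the number of medals has the order of the evaluation's precision.

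Several questions remain. We do not locate the thresholds in closed form or find the exact optimum for a fixed $N$. With uncapped scores, we do not rule out infinitely many ever rarer medals at the very top. A principal who cares only about the best entry, or who can offer menus of contracts, faces a different problem.

## Appendix A: Model

### A.1 The Cost of Performance

*Proof of Lemma 1.* Let $P(e,\theta)=\max\{\nu(a,\theta)+\xi(b):a+b=e,\ a,b\ge0\}$. By concavity the maximizer is unique and continuous, and both $a$ and $b$ are nondecreasing in $e$. The function $P$ is concave, strictly increasing and unbounded in $e$. For $e>0$, the envelope theorem gives $P_e=\max\{\nu_a(a,\theta),\xi'(b)\}$ and $P_\theta=\nu_\theta(a,\theta)$. Since $C(P(e,\theta),\theta)=c(e)$,
$$C_\mu=\frac{c'(e)}{P_e},\qquad r=C_\mu\,\nu_\theta(a,\theta),\qquad 0\le V_\mu\le\frac{\bar v}{P_e}=\frac{\bar v\,C_\mu}{c'(e)}\quad\text{a.e.}$$
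The last bound uses that $a$ is 1-Lipschitz in $e$. The marginal cost $C_\mu$ increases strictly from below $1$ to infinity. Also $\nu_\theta(a,\theta)=\int_0^a\nu_{a\theta}$ is nonnegative and increasing in $a$. This proves (a).

As $\mu\to\infty$, we have $e\to\infty$ uniformly in $\theta$, and $P_e\le P(1,\bar\theta)$ for $e\ge1$. Beyond some level independent of $\theta$, it follows that $K_\mu\ge C_\mu/2\ge1$ and $V_\mu\le K_\mu/2$. There $V-K/2$ is nonincreasing and $Z$ has slope at most $-1/2$. This proves (b).

For $\mu\ge\mu^\dagger(\theta)$ we have $C_\mu\ge1$. If $a\le a'$ are the creative efforts at $\mu\le\mu'$, then
$$r(\mu',\theta)-r(\mu,\theta)\ge\nu_\theta(a',\theta)-\nu_\theta(a,\theta)\ge(a'-a)\min\nu_{a\theta}.$$
The minimum is over a compact set determined by $M'$. This proves (c), with $L=\bar v/\min\nu_{a\theta}$. ∎

### A.2 Best Responses

Let $w\ge0$ be nondecreasing with $g=g_w$ finite. By stochastic dominance, $g$ and the tails $\int_{s>t}w\,h_\mu$ are nondecreasing in $\mu$. The tails therefore vanish locally uniformly as $t\to\infty$, and Scheffé's lemma shows that $g$ is continuous.

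For a scheme, the least best response $\mu_w(\theta)$ thus exists. It is nondecreasing because $-K$ has increasing differences. The utility $U(\theta)=\max_\mu[g(\mu)-K(\mu,\theta)]$ is locally Lipschitz on $[\underline\theta,\bar\theta)$. At every interior point where it is differentiable,
$$U'(\theta)=r(\mu,\theta)\quad\text{for every best response }\mu.\tag{2}$$
By Lemma 1(c), all best responses of such a type yield the same $V$. The least one is the cheapest, so $\Pi(w,\mu)\le\Pi(w)$ for every outcome.

Since $U\ge U^\dagger\ge0$, we have $g\ge K$ at a best response. Hence $V\le g/2+\text{const}$ there, by Lemma 1(b). It follows that there is $B$, independent of the noise, such that every outcome with profit at least $-1$ satisfies
$$\int g(\mu(\theta))\,dF\le B,\qquad K(\mu(\theta),\theta)\le\frac B{1-F(\theta)},\qquad g(x)\le B+U^\dagger(\underline\theta)+K(x,\underline\theta).\tag{3}$$
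The second bound uses the monotonicity of $g(\mu(\cdot))$. The third uses $g(x)-K(x,\underline\theta)\le U(\underline\theta)\le B+U^\dagger(\underline\theta)$.

## Appendix B: Optimal Rewards

### B.1 Medal Systems

**Lemma 3.** *Let $(w_n,\mu_n)$ be outcomes with profits at least $-1$. There is an outcome $(w,\mu)$ such that, along a subsequence, $w_n\to w$ at continuity points, $\mu_n\to\mu$ on $[\underline\theta,\bar\theta)$, and $\limsup\Pi(w_n,\mu_n)\le\Pi(w,\mu)$.*

*Proof.* Write $g_n=g_{w_n}$. By (3), the sequences $\mu_n(\theta)$ and $w_n(s)\le g_n(\underline\mu)/T_s(\underline\mu)$ are bounded for each $\theta<\bar\theta$ and each $s$. Helly's theorem gives the limits, and we take $w$ right-continuous. Moreover,
$$\int_{s>t}w_nh_x\le g_n(x+1)\sup_{s>t}\frac{h_x(s)}{h_{x+1}(s)},$$
which tends to $0$ as $t\to\infty$, uniformly in $n$. Hence $g_w$ is finite and $g_n\to g_w$ pointwise. The convergence is locally uniform because the functions are monotone and the limit is continuous. So $\mu(\theta)$ is a best response to $w$. The profit integrands converge and are uniformly bounded above, and Fatou's lemma completes the proof. ∎

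*Proof of Lemma 2.* Write $g=g_w$ and $\mu=\mu_w$, and use tildes for the objects associated with $\tilde w$. The new payoff is
$$\tilde g-K=(1-\varepsilon\delta)(g-K)-\varepsilon(\delta K+D).$$
The function $\delta K(\cdot,\theta)+D$ is nondecreasing on $[\mu^\dagger(\theta),\infty)$, because $K_\mu\ge0$ there and $K_\mu\ge1$ beyond $M$. So no action above $\mu(\theta)$ is better than $\mu(\theta)$. Thus $\tilde w$ is a scheme, and $\mu^\dagger\le\tilde\mu\le\mu$.

Let $\Delta=U-\tilde U$. Revealed preference gives
$$\varepsilon(\delta g+D)(\tilde\mu(\theta))\le\Delta(\theta)\le\varepsilon(\delta g+D)(\mu(\theta)).$$
Let $\bar g$ be the bound on $g(M)$ from (3). Let $\Theta_M=\{\theta:\mu(\theta)\le M\}$, which is an interval, possibly empty. Then $\Delta\ge\varepsilon(1-\delta)$ everywhere, and $\Delta\le\varepsilon(1+\delta+\delta\bar g)$ on $\Theta_M$.

The profit from a type equals $Z-U$. Outside $\Theta_M$, Lemma 1(b) gives $Z(\tilde\mu,\theta)\ge Z(\mu,\theta)$. On $\Theta_M$, Lemma 1(c) with $M'=M$ and (2) give, almost everywhere,
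$$Z(\mu,\theta)-Z(\tilde\mu,\theta)\le V(\mu,\theta)-V(\tilde\mu,\theta)\le L\,\Delta'(\theta).$$
Since $\Delta'\ge0$ and $f\le\bar f$, integration yields
$$\Pi(\tilde w)-\Pi(w)\ge\varepsilon\big[1-\delta-L\bar f\,\delta(2+\bar g)\big].$$
Choose $\delta$ so that the bracket is positive. None of $L$, $\bar f$ and $\bar g$ depends on the noise. ∎

*Proof of Theorem 1.* Since $\Pi^*\ge\Pi(0)\ge0$, Lemma 3 applied to a maximizing sequence gives existence. Let $w$ be optimal, and define $s_0\in S$ by $T_{s_0}(\underline\mu)=1-\delta/2$.

**Step 1: low scores are unpaid.** Suppose $w(s_0)>0$, and set $\psi=\min\{w,w(s_0)\}/w(s_0)$. Then $g_\psi$ is nondecreasing and lies between $T_{s_0}\ge1-\delta/2$ and $1$. For small $\varepsilon$, $\tilde w$ is a positive combination of $\psi$ and $(w-w(s_0))_+$. Lemma 2 then contradicts optimality. Hence $w$ vanishes up to $s_0$, and $w(s)=\omega((s_0,s])$ for a locally finite measure $\omega$.

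**Step 2: a fee cannot be imitated.** Let $Y\subset X$ be the linear space of functions $D=\int T_s\,\beta(s)\,\omega(ds)$, where $\beta$ is bounded and Borel with bounded support. Such a $D$ equals $g_\psi$ for $\psi(s)=\int_{(s_0,s]}\beta\,d\omega$. The corresponding $\tilde w$ has increments $(1-\varepsilon\delta-\varepsilon\beta)\,d\omega$, which are nonnegative for small $\varepsilon$. Therefore
$$\|D-T_{s_0}\|>\min\Big\{\frac\delta2,\ \min_{[\underline\mu,M]}T_{s_0}'\Big\}>0\qquad\text{for all }D\in Y.\tag{4}$$
Indeed, a $D$ violating (4) would satisfy $|D-1|\le\delta$ and $D'\ge-\delta$ everywhere, and $D'\ge0$ on $[\underline\mu,M]$. Lemma 2 would then improve on $w$.

**Step 3: analytic continuation.** By (4) and the Hahn–Banach theorem, there is a continuous linear functional $\lambda$ on $X$ that vanishes on $Y$ and has $\lambda(T_{s_0})\ne0$. If $s$ is in the support of $\omega$, averaging over shrinking neighborhoods of $s$ shows that $T_s$ lies in the closure of $Y$. So $\lambda(T_s)=0$.

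The function $s\mapsto\lambda(T_s)$ is real-analytic on $S$ and is not identically zero. It therefore has finitely many zeros in each interval $[s_0,t]$. The support of $\omega$ is contained in these zeros, so $w$ is a medal system. ∎

### B.2 Rank-Order Contests

*Proof of Theorem 2.* **Part 1.** Let $w^*$ be optimal. If $w^*=0$, offer no prizes. Otherwise we proceed in three steps.

**Step 1: removing the dependence on tie-breaking.** Put $w^k=(1-1/k)\min\{w^*,k\}$. The difference $w^*-w^k$ is nondecreasing and nonconstant, so $g_{w^*}-g_{w^k}$ is strictly increasing. Every best response to $w^k$ is therefore at most $\mu_{w^*}(\theta)$.

Since $g_{w^k}\to g_{w^*}$ locally uniformly, any limit point of these responses is a best response to $w^*$, and so equals $\mu_{w^*}(\theta)$. By dominated convergence, profits tend to $\Pi^*$ for any selections. Given $\varepsilon>0$, we can thus fix a bounded scheme $w$ all of whose outcomes earn at least $\Pi^*-\varepsilon$.

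**Step 2: constructing a contest.** Let $A$ be a compact interval containing all best responses to schemes with values in $[0,\sup w]$. For a probability measure $m$ on $A$, let $G_m$ be the induced score distribution. Let $R_k(m)$ be the expectation of $w$ at the $k$th highest of $N$ independent draws from $G_m$. Let $g_{N,m}$ be the expected reward under (1), with these prizes and $G=G_m$. By Scheffé's lemma, $g_{N,m}(\mu)$ is jointly continuous in $(m,\mu)$, with the weak topology on $m$.

Consider the distributions on $\Theta\times A$ that have first marginal $F$ and maximize the expectation of $g_{N,m}-K$. Map $m$ to the set of their second marginals. This correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point $m_N$.

Because $-K$ has increasing differences, the comonotone coupling of $F$ and $m_N$ is also a maximizer. As $F$ is atomless, this coupling is given by a nondecreasing strategy $\mu_N$ that is a best response for almost every type. Taking one-sided limits makes it a best response for every type. It is then an equilibrium of the contest $R(m_N)$.

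**Step 3: passing to the limit.** From any subsequence, extract one along which $\mu_N\to\mu$ pointwise. The score distributions converge to a continuous, strictly increasing $G$. The rank of a score $s$, divided by $N$, converges in probability to $1-G(s)$. Whenever $k/N\to1-G(s)$, the $k$th highest of $N$ draws converges in probability to $s$.

Hence $w_N(s)\to w(s)$ at continuity points of $w$. By bounded convergence, $(w,\mu)$ is an outcome and profits converge to $\Pi(w,\mu)\ge\Pi^*-\varepsilon$. Together with $\Pi_N\le\Pi^*$, this proves Part 1.

**Part 2.** Apply Lemma 3 to the equilibrium outcomes $(w_N,\mu_N)$. The limit $(w,\mu)$ earns $\Pi^*$, so $w$ is an optimal medal system. Also $\mu=\mu_w$ almost everywhere. This is clear if $w=0$, and otherwise any higher best response is strictly more expensive. The score distributions therefore converge to $G_w$.

Let $t=G_w^{-1}(1-p)$, and take continuity points $s<t<s'$ of $w$. A score of $s'$ has rank at most $\lceil pN\rceil$ with probability tending to one. Thus $\limsup R^N_{\lceil pN\rceil}\le w(s')$.

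By Hoeffding's inequality, a score of $s$ has such a rank with probability at most $e^{-\kappa N}$, for some $\kappa>0$ and large $N$. Since $R_1^N\le BN$ by (3),
$$w_N(s)\le R^N_{\lceil pN\rceil}+BNe^{-\kappa N}.\tag{5}$$
Thus $\liminf R^N_{\lceil pN\rceil}\ge w(s)$. Now let $s,s'\to t$. The properties of $W$ follow from Theorem 1. ∎

*Proof of Corollary 1.* It suffices to consider subsequences with profit at least $-1$. Take a limit $(w,\mu)$ from Lemma 3, with score distribution $G$. For any $s$, inequality (5) holds for each $p\in(0,1-G(s))$, and $R^N_{\lceil pN\rceil}=0$ for large $N$. Hence $w=0$, and Lemma 3 gives the claim. ∎

## Appendix C: The Number of Medals

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The variables $\zeta,\zeta_1,\zeta_2$ are independent standard normals. Constants do not depend on $\sigma$ or on the choice of optimal scheme, and $\kappa>0$ may change from line to line. A quantity is *exponentially small* if it is $O(e^{-\kappa/\sigma^2})$.

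### C.1 The Upper Bound

*Proof of Theorem 3.* By (3), the actions of types outside the top fraction $\varepsilon/2$ are bounded independently of $\sigma$. Since $\sigma\le1$, there is a fixed $t$ such that all thresholds counted by $n_\varepsilon(w)$ lie in $(s_0,t]$, where $s_0=\underline\mu-\sigma\Phi^{-1}(1-\delta/2)$.

Call these thresholds $s_1,\dots,s_n$, with $n\ge1$, and let $l_1,\dots,l_n$ be their Lagrange basis polynomials. Then $D=\sum_jl_j(s_0)T_{s_j}$ belongs to $Y$. Fourier inversion gives
$$\sup|\varphi^{(k)}|\le\mathbb E|\zeta|^k\le\sqrt{k!}.$$
Apply the interpolation remainder formula in $s$ to $T_s(\mu)=\Phi((\mu-s)/\sigma)$ and to $T_s'(\mu)$. With $x=(t-s_0)/\sigma$, and using $n!\ge(n/e)^n$, we obtain
$$\|D-T_{s_0}\|\le\frac2\sigma\,\frac{x^n}{\sqrt{n!}}\le\frac2\sigma\,e^{-n}\qquad\text{if }n\ge e^3x^2.$$
On the other hand, $T'_{s_0}\ge\sigma^{-1}\varphi((M-s_0)/\sigma)$ on $[\underline\mu,M]$. By (4), either $n<e^3x^2$ or
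$$2e^{-n}>\min\{\sigma\delta/2,\ \varphi((M-s_0)/\sigma)\}.$$
In both cases $n=O(\sigma^{-2})$. ∎

### C.2 Approximating the Noiseless Baseline

Assume regularity from now on. By (2) and Fubini's theorem, $\int U\,dF=U(\underline\theta)+\int r\,(1-F)\,d\theta$. Every scheme with finite profit therefore satisfies
$$\Pi^\circ-\Pi(w)=\int\big[J(\mu^\circ,\theta)-J(\mu_w,\theta)\big]dF+\big[U(\underline\theta)-U^\dagger(\underline\theta)\big].\tag{6}$$
Both brackets are nonnegative.

Let $[x_0,x_1]=\mu^\circ([\theta_0,\bar\theta])$, and let $\tau$ be the inverse of $\mu^\circ$ on this interval. Define
$$U^\circ(\theta)=U^\dagger(\underline\theta)+\int_{\underline\theta}^\theta r(\mu^\circ(t),t)\,dt,\qquad q(x)=U^\circ(\tau(x))+K(x,\tau(x)).$$
Then $U^\circ=U^\dagger$ on $[\underline\theta,\theta_0]$, and $q'(x)=K_\mu(x,\tau(x))$. By (R1), both $q$ and $q'$ are positive on $[x_0,x_1]$.

**Lemma 4.** *For small $\sigma$ there is a scheme $\hat w$ such that $\Pi^\circ-\Pi(\hat w)$ is exponentially small. There is also a bounded function $\hat\omega\ge\kappa$ on $\mathbb R$ such that $\varphi_\sigma*\hat\omega-q'$ is exponentially small, uniformly on $[x_0,x_1]$.*

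*Proof.* Extend $q$, $\tau$ and $K$ analytically, and write $I_j=[x_0-j\rho,\,x_1+j\rho]$. Fix $\rho>0$ so small that:

- $q$ is bounded and holomorphic within distance $4\rho$ of $[x_0,x_1]$;
- $q$, $q'$ and $\tau'$ are positive on $I_3$, and $\tau>\underline\theta$ there;
- $x_0-3\rho>\mu^\dagger(\theta_0)$;
- $K_{\mu\theta}(x,\tau(x'))<0$ for all $x,x'\in I_3$ with $|x-x'|\le3\rho$.

**Step 1: a noiseless tariff.** Let $g^\circ$ equal $0$ below $I_2$, equal $q$ on $I_2$, and equal $q(x_1+2\rho)$ above $I_2$. Define the regret
$$\ell(\mu,\theta)=U^\circ(\theta)+K(\mu,\theta)-g^\circ(\mu).$$
It vanishes at $\mu=\mu^\circ(\theta)$. We claim that
$$\ell(\mu,\theta)\ge\begin{cases}\kappa(\mu-\mu^\circ(\theta))^2,&\mu\in I_2,\ \theta\ge\theta_0,\\ \kappa(\theta_0-\theta),&\mu\in I_2,\ \theta<\theta_0,\\ K(\mu,\theta)-K(\mu^\dagger(\theta),\theta)+\kappa(\theta-\theta_0)_+,&\mu<x_0-2\rho.\end{cases}\tag{7}$$

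In the first case,
$$\ell(\mu,\theta)=\int_{\mu^\circ(\theta)}^\mu[K_\mu(x,\theta)-K_\mu(x,\tau(x))]\,dx.$$
The function $K_\mu(x,\cdot)$ is nonincreasing, and its slope is at most $-\kappa$ within a fixed distance of $\tau(x)$. So the integrand has the sign of $\tau(x)-\theta$ and magnitude at least $\kappa|\tau(x)-\theta|$. Since $\tau'>0$, the bound follows.

For the other two cases we use, respectively,
$$\ell(\mu,\theta)=\ell(\mu,\theta_0)+\int_\theta^{\theta_0}[r(\mu,t)-r(\mu^\dagger(t),t)]\,dt,$$
$$\ell(\mu,\theta)=K(\mu,\theta)-K(\mu^\dagger(\theta),\theta)+\int_{\theta_0}^{\max\{\theta,\theta_0\}}[r(\mu^\circ(t),t)-r(\mu^\dagger(t),t)]\,dt.$$
Both integrands are nonnegative. They are bounded away from zero for $t$ near $\theta_0$, because $r(x_0-2\rho,\theta_0)>r(\mu^\dagger(\theta_0),\theta_0)$. This proves (7).

Above $I_2$, the regret increases in $\mu$. Consequently $\ell(\mu,\theta)>0$ for every $\theta$ whenever $\mu$ lies in the closed set
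$$E=[x_0-3\rho,\,x_0-\rho]\cup[x_1+\rho,\infty).$$

**Step 2: deconvolution.** For $s\in I_2$, set
$$y(s)=\mathbb E\big[q(s+i\sigma\zeta)\,\mathbf 1[|\sigma\zeta|\le\rho]\big].$$
This function is real by symmetry, and $y\to q$ in $C^1(I_2)$ as $\sigma\to0$. Let $\hat w$ equal $0$ below $I_2$, equal $y$ on $I_2$, and equal $y(x_1+2\rho)$ above $I_2$. For small $\sigma$ it is a bounded scheme, and $\hat w\to g^\circ$ uniformly.

Put $\eta=e^{-\rho^2/(2\sigma^2)}$, which is the probability that $\sigma|\zeta_1+i\zeta_2|>\rho$. For $\mu\in I_1$, the mean value property of holomorphic functions gives
$$g_{\hat w}(\mu)=\mathbb E\big[q(\mu+\sigma\zeta_1+i\sigma\zeta_2)\,\mathbf 1[\sigma|\zeta_1+i\zeta_2|\le\rho]\big]+O(\eta)=q(\mu)+O(\eta).$$
For $\mu\le x_0-3\rho$ we have $g_{\hat w}(\mu)=O(\eta)$. Thus $g_{\hat w}=g^\circ+O(\eta)$ outside $E$.

Let $\hat\omega$ equal $y'$ on $I_2$ and $1$ elsewhere. The same computation with $q'$ gives $\varphi_\sigma*\hat\omega=q'+O(\eta)$ on $I_1$. This is the second claim of the lemma.

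**Step 3: responses to $\hat w$.** Type $\theta$ can secure $U^\circ(\theta)-O(\eta)$ by choosing $\mu^\circ(\theta)$.

For small $\sigma$, no best response lies in $E$. Otherwise, since best responses are uniformly bounded, there would be $\sigma_n\to0$ and best-response pairs $(\mu_n,\theta_n)\to(\mu,\theta)$ with $\mu\in E$. As $g^\circ$ is nondecreasing and right-continuous, $\limsup g_{\hat w}(\mu_n)\le g^\circ(\mu)$. This would force $\ell(\mu,\theta)\le0$, a contradiction.

Every best response therefore has regret $O(\eta)$. By (7), apart from types within $O(\eta)$ of $\theta_0$:

- types above $\theta_0$ choose $\mu^\circ(\theta)+O(\sqrt\eta)$;
- types below $\theta_0$ choose $\mu\in[\mu^\dagger(\theta),x_0-3\rho]$, so they produce at least their baseline value and are paid $O(\eta)$.

Since $V$ and $q$ are Lipschitz on the relevant ranges,
$$\Pi(\hat w)\ge\int[V(\mu^\circ,\theta)-g^\circ(\mu^\circ)]\,dF-O(\sqrt\eta)=\Pi^\circ-O(\sqrt\eta).\qquad∎$$

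### C.3 The Lower Bound

*Proof of Theorem 4.* **Part 1** follows from (6) and Lemma 4.

**Part 2.** A manipulating type has the same creative effort as in the baseline and a weakly higher $r$. Hence
$$J(\mu^\circ,\theta)-J(\mu_w,\theta)\ge J(\mu^\dagger,\theta)-J(\mu_w,\theta)\ge K(\mu_w,\theta)-K(\mu^\dagger,\theta).$$
Now apply (6) and Part 1.

**Part 3.** The upper bound is Theorem 3. For the lower bound, let $w=\sum_j\omega_j\mathbf 1[s\ge s_j]$ be optimal and write $g=g_w$. Then $g'(x)=\sum_j\omega_j\varphi_\sigma(x-s_j)$.

**Step 1: $g'$ is close to $q'$.** By (6), (R3) and Part 1, the integral $\int_{\Theta_1}\min\{(\mu_w-\mu^\circ)^2,1\}\,dF$ is exponentially small. Fix a nondegenerate compact interval $\Theta_2$ in the interior of $\Theta_1$. Since $\mu_w$ is monotone and $\mu^\circ$ is Lipschitz, a discrepancy of at least $t$ at a point of $\Theta_2$ contributes at least $\kappa t^3$ to the integral, for small $t$. So $\mu_w-\mu^\circ$ is exponentially small, uniformly on $\Theta_2$.

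Next, $g''(x)=\sigma^{-2}\mathbb E[w(x+\sigma\zeta)(\zeta^2-1)]$. We have $|\zeta^2-1|\le e^\zeta+e^{-\zeta}$ and
$$\mathbb E[w(x+\sigma\zeta)e^{\pm\zeta}]=e^{1/2}g(x\pm\sigma)\le e^{1/2}g(x+1).$$
By (3), $g''=O(\sigma^{-2})$ on bounded intervals.

For $\theta\in\Theta_2$, the best response is interior and satisfies $g'(\mu_w(\theta))=K_\mu(\mu_w(\theta),\theta)$. Replacing $\mu_w(\theta)$ by $\mu^\circ(\theta)$ changes each side by an exponentially small amount. Hence $g'-q'$ is exponentially small, uniformly on $\mu^\circ(\Theta_2)$.

**Step 2: localization.** Fix a window $[z-2d,z+2d]$ in the interior of $\mu^\circ(\Theta_2)$, and let $\omega_{\rm in}$ be the restriction of $\omega$ to it. For $|x-z|\le d$ and $s>z+2d$,
$$\varphi_\sigma(x-s)\le e^{-d^2/(2\sigma^2)}\varphi_\sigma(z+2d-s).$$
So thresholds above the window contribute at most $e^{-d^2/(2\sigma^2)}g'(z+2d)$ to $g'(x)$. Those below it are handled symmetrically. By Step 1 and Lemma 4, for small $\sigma$,
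$$|\varphi_\sigma*\omega_{\rm in}-\varphi_\sigma*\hat\omega|\le e^{-\kappa/\sigma^2}\quad\text{on }[z-d,z+d].\tag{8}$$

**Step 3: counting.** Suppose the window contains at most $n$ thresholds, where $n\ge1$. Put $z_j=z+jd/n$ for $j=0,\dots,n$. By linear algebra there is a unit vector $\alpha\in\mathbb R^{n+1}$ such that
$$u(s)=\sum_{j=0}^n\alpha_je^{-(z_j-s)^2/(4\sigma^2)}$$
vanishes at all these thresholds. For a measure $\chi$, completing the square gives
$$\int u^2\,d\chi=\sigma\sqrt{2\pi}\sum_{j,k}\alpha_j\alpha_k\,e^{-(z_j-z_k)^2/(8\sigma^2)}\,(\varphi_\sigma*\chi)\Big(\frac{z_j+z_k}2\Big).$$
Apply this identity to $\omega_{\rm in}$, to $\hat\omega(s)\,ds$, and to Lebesgue measure. The first integral is zero, and the second is at least a fixed positive multiple of the third. By (8) and $(\sum_j|\alpha_j|)^2\le n+1$,
$$\Gamma:=\sum_{j,k}\alpha_j\alpha_k\,e^{-(j-k)^2\varsigma^2/2}=O\big(n\,e^{-\kappa/\sigma^2}\big),\qquad\text{where }\varsigma=\frac d{2n\sigma}.$$
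On the other hand, Parseval's identity on $[-\pi,\pi]$ gives
$$\Gamma=\int_{\mathbb R}\Big|\sum_j\alpha_je^{ijt}\Big|^2\varphi_\varsigma(t)\,dt\ge2\pi\varphi_\varsigma(\pi)=\sqrt{2\pi}\,\frac{2n\sigma}d\,e^{-2\pi^2n^2\sigma^2/d^2}.$$
Comparing the two estimates yields $n^2\sigma^2\ge\kappa\sigma^{-2}$ for small $\sigma$. The window therefore contains at least $\kappa\sigma^{-2}$ thresholds.

Finally, for small $\sigma$, all types above $\Theta_2$ choose $\mu\ge z+2d$. Each of them scores above the window with probability at least $1/2$. So these thresholds are counted by $n_\varepsilon(w)$ whenever $\varepsilon\le\varepsilon_0:=(1-F(\max\Theta_2))/2$. ∎

## Appendix D: An Example of a Regular Environment

Take the QYX specification $\mu=\theta a+\gamma\sqrt b$ and $c(e)=e^2/2$. Let $\gamma=16$, let $\theta$ be uniform on $[1,2]$, and let $v(a,\theta)=40a$.

A player starts to create once $b$ reaches $\beta=64/\theta^2\ge16$. In the baseline, every type chooses $a=0$ and $b=4$, which gives $\mu^\dagger=32$ and $J=24$. From there $J$ decreases until creation starts. Afterwards $\mu=\theta a+2\theta\beta$ and $r=a(a+\beta)/\theta$, so
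$$J=(40+\theta)a+2\theta\beta-\frac{(a+\beta)^2}2-\frac{2-\theta}\theta\,a(a+\beta).$$
This is a strictly concave quadratic in $a$, with vertex
$$a^\circ=\frac{\theta(40+\theta)-2\beta}{4-\theta}.$$

At fixed $a\ge0$, the derivative of this expression in $\theta$ is at least $2\beta(\beta/\theta-1)>0$. Its maximum over $a\ge0$ is below $24$ at $\theta=1$ and equals $274$ at $\theta=2$. The maximum therefore crosses $24$ at a unique $\theta_0\in(1,2)$, and $a^\circ>0$ on $[\theta_0,2]$. This gives (R1). It also gives (R3) on any compact interval in $(\theta_0,2)$.

On $[\theta_0,2]$ we have $\theta(40+\theta)>2\beta$, so
$$\frac{d\mu^\circ}{d\theta}=a^\circ-2\beta+\frac{\theta(40+2\theta)+4\beta+\theta a^\circ}{4-\theta}>a^\circ>0.$$
Near the graph of $\mu^\circ$, the net cost $K=(\mu/\theta-\beta)^2/2-\mu$ is analytic, and $K_{\mu\theta}=-(2a+\beta)/\theta^2<0$. Thus (R2) holds, and Theorem 4 applies.
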